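\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ths}{\bm{\theta}^*}
\newcommand{\thh}{\hat{\bm{\theta}}}

\title{Simplifying the Perplexity Correlation Theorem\\ Using a Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank correlations between language model losses and benchmark scores can be used to choose
pretraining data. The justification, due to Thrush, Potts and Hashimoto, is an arcsine formula
for the mean of a pairwise statistic in a Gaussian single-index model. Their proof takes three
lemmas and an entry from a table of integrals. A shorter, classical argument goes through
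Sheppard's formula for the signs of correlated Gaussians. We give a proof that needs none of
these intermediate results. Replacing one model's loss by a reflection of the other's preserves
the mean of the statistic and makes its sign constant. The mean is then the probability of a
single event: a uniformly random direction in the plane lies in a double wedge. The proof is
self-contained, evaluates no integral, and covers the full theorem, including unequal noise levels.
\end{abstract}

\section{Introduction}

Public language models carry information about which text is worth training on.
\citet{thrush} extract it by scoring each web domain according to how well models' losses on it
track their benchmark errors. Their main theorem says that, in a Gaussian single-index model, the
expected score of a domain is a scaled arcsine of its true weight. Sorting domains by expected
score therefore sorts them by weight.

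How much computation does this formula need? The statistic is a random sign times a difference of
two Gaussian CDF values. The earlier proofs that we know find a closed form for the contribution
of each CDF value and then combine the two. But a difference of CDF values is already the
probability of an interval, provided that the endpoints come in the right order.

Our observation is that the random sign can be made to put them in that order. The mean does not
depend on how the two losses are coupled to each other, so we may take them to be mirror images.
The sign then records exactly which endpoint is the larger. What remains is the probability that
a Gaussian falls in a symmetric interval, which can be read off Figure~\ref{fig:overview}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
  \draw[line width=5pt,blue!25] (-1.6,0) -- (1.6,0);
  \draw (-2.5,0) -- (2.5,0);
  \foreach \p in {-1.6,0,1.6} \draw (\p,-0.13) -- (\p,0.13);
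  \node[below] at (-1.6,-0.13) {\small $M-c|G|$};
  \node[below] at (0,-0.13) {\small $M$};
  \node[below] at (1.6,-0.13) {\small $M+c|G|$};
  \fill (0.7,0) circle (1.8pt) node[above=3pt] {\small $Z$};
  \draw[->,very thick] (3,0) -- (4,0);
  \begin{scope}[xshift=6.8cm]
    \fill[blue!25] (0,0) -- (-25:2) arc (-25:25:2) -- cycle;
    \fill[blue!25] (0,0) -- (155:2) arc (155:205:2) -- cycle;
    \draw[->] (-2.3,0) -- (2.4,0) node[right] {\small $G$};
    \draw[->] (0,-1.1) -- (0,1.2) node[above] {\small $W$};
    \draw (1,0) arc (0:25:1);
    \node at (12:1.25) {\small $\alpha$};
  \end{scope}
\end{tikzpicture}
\caption{After reflection, the statistic is the chance that an independent Gaussian $Z$ lands
between the two losses (left). With $Z-M$ rescaled to a standard Gaussian $W$, this event is a
double wedge (right), which takes up $4\alpha$ of the full angle $2\pi$.}
\label{fig:overview}
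\end{figure}

\section{Related Work}

The statistic of \citet{thrush} is a rank-based version of the single-index estimator of
\citet{chen}. To find its mean, \citeauthor{thrush} condition on which model has the larger
error, decompose each loss into Gaussian and half-normal parts, average out the Gaussian part, and
evaluate an integral of the error function in three cases. Our decomposition of the losses is an
unconditioned form of theirs.

The closest earlier work is much older. For equal noise levels, the theorem is equivalent to the
formula $\frac{6}{\pi}\sin^{-1}(\rho/2)$ of \citet{pearson} for the population Spearman
correlation of a Gaussian pair with correlation $\rho$ (see Appendix~\ref{app:spearman}). The
standard derivation expresses ranks through comparisons with an independent observation and then
applies the quadrant formula of \citet{sheppard}; see \citet{moran} and \citet{kruskal}, and
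\citet{xu} for a collection of such formulas. This route also handles unequal noise levels. It is
the simplest earlier argument that we know, so we take it as our baseline and write it out in
Appendix~\ref{app:alternative}.

We borrow two ideas from that tradition. One is to read a CDF as a probability involving an
independent Gaussian, which \citeauthor{thrush} also do in their second lemma. The other is to
measure a wedge by rotational symmetry. This underlies Sheppard's formula, the Cauchy law for a
ratio of Gaussians, and hyperplane rounding \citep{gw}. Coupling by reflection is likewise a
standard device (e.g.\ \citealt{lindvall}). Our contribution is to apply it to this statistic, so
that the whole expectation becomes one probability.

\section{Problem Setting}
\label{sec:setting}

\paragraph{The single-index model.}
Consider two models, $i=1,2$, with losses $\x_i\in\mathbb{R}^D$ and benchmark errors
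\[
y_i=f(\langle\ths,\x_i\rangle+\epsilon_i).
\]
Here $\|\ths\|_2=1$, $\x_i\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ and
$\epsilon_i\sim\mathcal{N}(0,\sigma_i^2)$ with $\sigma_i\ge0$, and
$\x_1,\x_2,\epsilon_1,\epsilon_2$ are independent. The link $f$ is any strictly increasing
function. This is the sense of monotonicity in Equation~2 of \citet{thrush}, and mere weak
monotonicity would not suffice, since a constant $f$ makes the statistic vanish.

\paragraph{The statistic.}
Let $\Phi$ be the standard Gaussian CDF, and let scalar functions act on vectors coordinatewise.
We want the mean of $\sign(y_1-y_2)(\Phi(\x_1)-\Phi(\x_2))$.

\section{Methods}

We explain the reflection first and then state what it proves.

\subsection{Reflection}

Fix a domain $k$. The sign of $y_1-y_2$ is the sign of a standard Gaussian $G$, the normalized
difference of the two arguments of $f$. The losses $x_{1,k}$ and $x_{2,k}$ have opposite
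covariances with $G$, say $c$ and $-c$. Write the first loss as $M+cG$ with $M$ independent of
$G$. Its reflection $M-cG$ has the same joint law with $G$ as the second loss, and so can stand in
for it. Changing the sign of $G$ now just exchanges the two losses, and the factor $\sign(G)$
undoes the exchange. For $c\ge0$, the statistic has become the Gaussian measure of the interval
with center $M$ and radius $c|G|$.

\subsection{Theory}

The following is Theorem~1 of \citet{thrush}, in the more general form proved in their appendix.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting},
\begin{equation}
\label{eq:main}
\E[\sign(y_1-y_2)(\Phi(\x_1)-\Phi(\x_2))]
=\frac{2}{\pi}\sin^{-1}\left(\frac{\ths}{\sqrt{4+2\sigma_1^2+2\sigma_2^2}}\right).
\end{equation}
In particular, for $\sigma_1=\sigma_2=\sigma$ the right side is
$\frac{2}{\pi}\sin^{-1}\bigl(\ths/(2\sqrt{1+\sigma^2})\bigr)$.
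\end{theorem}

Appendix~\ref{app:proof} contains the proof. Two more results of \citeauthor{thrush} follow from
the theorem. The first says that applying $\Phi$ preserves a predicted ordering of two models on
average.

\begin{corollary}
\label{cor:order}
Fix $\thh\neq\mathbf{0}$, and let $A$ be the event
$\langle\thh,\x_1\rangle<\langle\thh,\x_2\rangle$. Then
\[
\langle\thh,\E[\Phi(\x_1)\mid A]\rangle<\langle\thh,\E[\Phi(\x_2)\mid A]\rangle.
\]
\end{corollary}

The second is their formula for Spearman's statistic, which they derive separately with two
further lemmas and a second table of integrals.

\begin{corollary}
\label{cor:spearman}
Let $\sigma_1=\sigma_2=\sigma$, and let $F$ be the CDF of $y_1$. Then, for every $k$,
\[
\E\bigl[(F(y_1)-\Phi(x_{1,k}))^2\bigr]
=\frac16-\frac1\pi\sin^{-1}\left(\frac{\theta_k^*}{2\sqrt{1+\sigma^2}}\right).
\]
\end{corollary}

These are proved in Appendices~\ref{app:order} and~\ref{app:spearman}.

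\section{Results}

Table~\ref{tab:compare} compares the three proofs of Theorem~\ref{thm:main}. All three use the
basic properties of Gaussian vectors and an auxiliary Gaussian representing $\Phi$.

\begin{table}[ht]
\centering
\caption{What each proof needs beyond the shared ingredients.}
\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
 & \citeauthor{thrush} & Classical route & Reflection\\
\midrule
Intermediate results & three lemmas & Sheppard's formula & none\\
Mean obtained from & two conditional means & two sign correlations & one probability\\
Source of $\pi$ & tabulated integral & rotational symmetry & rotational symmetry\\
Final conversion & $\tan^{-1}$ to $\sin^{-1}$ & $\cos^{-1}$ to $\sin^{-1}$ & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The original proof.}
The reflection removes the conditioning on the order of $y_1$ and $y_2$, the half-normal
distribution, the smoothing formula for $\Phi$, and the integral with its three cases.

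\paragraph{The classical route.}
Here the saving is smaller, because both arguments rest on the same symmetry. A reader who takes
Sheppard's formula as given will find the classical route just as short, but that formula already
contains the arcsine. A complete classical proof must locate the sectors where two correlated
Gaussians disagree in sign, measure them, convert that probability to a sign correlation, convert
the arccosine to an arcsine, and combine the two terms. In our proof, one pointwise identity leads
to the explicit region $|W|<|G|\tan\alpha$ for independent $G$ and $W$. The measure of this region
is the answer, with nothing left to convert or combine.

\section{Conclusion}

Why does an arcsine govern perplexity correlations? With the two losses coupled as mirror images,
the mean of the statistic is, up to the sign of the domain's weight, the Gaussian measure of a
double wedge. The arcsine in the theorem is the half-angle of each wedge, and the factor $2/\pi$
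counts four such angles out of a full turn.

\appendix

\section{Estimator Solution}

\subsection{Full Proof}
\label{app:proof}

Fix a coordinate $k$, and set $s=\sqrt{2+\sigma_1^2+\sigma_2^2}$, $c=\theta_k^*/s$ and
$\alpha=\sin^{-1}(c/\sqrt2)$. In this notation, Theorem~\ref{thm:main} states that
\[
L:=\E[\sign(y_1-y_2)(\Phi(x_{1,k})-\Phi(x_{2,k}))]=\frac{2\alpha}{\pi}.
\]

\noindent\textit{Proof:}
The standard Gaussian $G=(\langle\ths,\x_1-\x_2\rangle+\epsilon_1-\epsilon_2)/s$ has the sign of
$y_1-y_2$, and its covariances with $x_{1,k}$ and $x_{2,k}$ are $c$ and $-c$. Take
$M\sim\mathcal{N}(0,1-c^2)$ and $Z\sim\mathcal{N}(0,1)$ with $G,M,Z$ independent. The centered
Gaussian pairs $(G,x_{1,k})$ and $(G,x_{2,k})$ have the same covariance matrices, and hence the
same laws, as $(G,M+cG)$ and $(G,M-cG)$ respectively. By linearity, $L$ depends only on these two
laws, so
\[
L=\E\bigl[\sign(G)\bigl(\Phi(M+cG)-\Phi(M-cG)\bigr)\bigr]
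 =\E\bigl[\Phi(M+c|G|)-\Phi(M-c|G|)\bigr].
\]
This expression and $\alpha$ are both odd in $c$, so we may assume $c\ge0$. The difference inside
the last expectation is then the probability, given $G$ and $M$, that $|Z-M|<c|G|$.

Now $c=\sqrt2\sin\alpha$, and $Z-M$ has variance $2-c^2=2\cos^2\alpha$. Thus
$W=(Z-M)/(\sqrt2\cos\alpha)$ is a standard Gaussian independent of $G$, and
\[
L=P\bigl(|Z-M|<c|G|\bigr)=P\bigl(|W|<|G|\tan\alpha\bigr)=\frac{4\alpha}{2\pi}.
\]
The last step holds because the density of $(G,W)$ is rotationally symmetric, and the event says
that its polar angle is within $\alpha$ of $0$ or $\pi$. \qed

\subsection{Corollary 1}
\label{app:order}

Apply Theorem~\ref{thm:main} with weights $\mathbf{u}=\thh/\|\thh\|_2$, no noise, and $f$ the
identity. Exchanging the two models preserves both their joint law and the statistic, and it
exchanges $A$ with its complement up to a null set. Conditioning on $A$ therefore does not change
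the mean of the statistic, which gives
\[
\E[\Phi(\x_2)-\Phi(\x_1)\mid A]=\frac2\pi\sin^{-1}(\mathbf{u}/2).
\]
Each coordinate on the right has the sign of the corresponding coordinate of $\thh\ne\mathbf{0}$,
so the inner product with $\thh$ is positive. \qed

\section{Spearman Rank Estimator Solution}
\label{app:spearman}

We prove Corollary~\ref{cor:spearman}. Since $f$ is strictly increasing, $y_1$ has no atoms. So
$U=F(y_1)$ and $V=\Phi(x_{1,k})$ are both uniform on $[0,1]$, and
$\E[\sign(y_1-y_2)\mid\x_1,\epsilon_1]=2U-1$. The two models are exchangeable, so
\[
L=2\,\E[\sign(y_1-y_2)V]=2\,\E[(2U-1)V]=4\,\E[UV]-1.
\]
Hence $\E[(U-V)^2]=\frac23-2\,\E[UV]=\frac16-\frac L2$, and Theorem~\ref{thm:main} gives the
claim. \qed

\medskip
The same identity shows that the population Spearman correlation $12\,\E[UV]-3$ equals $3L$. This
is the equivalence with Pearson's formula, for $\rho=\theta_k^*/\sqrt{1+\sigma^2}$.

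\section{Alternative Methods}
\label{app:alternative}

For comparison only, we give the classical argument, adapted to Theorem~\ref{thm:main}. Nothing
above depends on it.

\paragraph{Sheppard's formula.}
Let $S,T$ be jointly Gaussian and standard, with correlation $r$. Choose unit vectors
$\mathbf{a},\mathbf{b}\in\mathbb{R}^2$ at angle $\cos^{-1}r$. Then $(S,T)$ has the law of
$(\langle\mathbf{a},\mathbf{g}\rangle,\langle\mathbf{b},\mathbf{g}\rangle)$ for a standard planar
Gaussian $\mathbf{g}$. The lines perpendicular to $\mathbf{a}$ and $\mathbf{b}$ cut the plane into
four sectors, and the signs disagree on two opposite sectors of angle $\cos^{-1}r$ each. By
rotational symmetry, this happens with probability $p=\frac1\pi\cos^{-1}r$. Therefore
\[
\E[\sign(S)\sign(T)]=1-2p=\frac2\pi\left(\frac\pi2-\cos^{-1}r\right)=\frac2\pi\sin^{-1}r.
\]

\paragraph{Reduction to the formula.}
Take $G$ and $c$ as in Appendix~\ref{app:proof}, and let $Z$ be a standard Gaussian independent of
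both models. Since $2\Phi(t)-1=\E[\sign(t-Z)]$,
\[
L=\tfrac12\,\E[\sign(G)\sign(x_{1,k}-Z)]-\tfrac12\,\E[\sign(G)\sign(x_{2,k}-Z)].
\]
The variables $(x_{i,k}-Z)/\sqrt2$ are standard Gaussians whose correlations with $G$ are
$\pm c/\sqrt2$. Applying Sheppard's formula to each term gives
\[
L=\frac1\pi\sin^{-1}\left(\frac{c}{\sqrt2}\right)
 -\frac1\pi\sin^{-1}\left(-\frac{c}{\sqrt2}\right)
 =\frac2\pi\sin^{-1}\left(\frac{c}{\sqrt2}\right).
\]

\end{document}
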